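# The optimal number of vertices for QBB-type lower bounds from an interval Hessian matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The QBB algorithm bounds a function on a simplex from its vertex values and an interval Hessian matrix. This paper determines how many vertices such bounds require. A function on the unit cube of $\mathbb R^n$ is known to satisfy $|\partial_i\partial_jf|\le R_{ij}$, where $R$ is symmetric with positive diagonal. The cube is to be covered by cells on which no such function can fall more than a small $\varepsilon$ below its least vertex value.

For simplices, the least total number of vertices is $(n/\varepsilon)^{n/2}\sqrt{\operatorname{per}R}$, up to a factor $(CL)^n$. Here per is the permanent, $C$ is an absolute constant, and $L=1+\ln\max_{i,j}(R_{ij}/\sqrt{R_{ii}R_{jj}})$. The QBB underestimator attains this order on a diagonally scaled grid.

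For completely positive $R$, and possibly overlapping cells with at most $N$ vertices each, the same formula holds up to $C^n$ after the off-diagonal entries of $R$ are divided by $\min\{n,\,1+\log_2(N/(n+1))\}$. For the all-ones matrix, simplices therefore need $(\Theta(\sqrt n))^n$ times as many vertices as boxes, and reducing this loss to $2^{O(n)}$ requires exponentially many vertices per cell.

The lower bounds apply to branch-and-bound algorithms whose bounds use only the vertex values and the interval matrix. On cells other than simplices, the bound is assumed to be monotone in the vertex values.

**Key words.** *Global optimization, branch-and-bound algorithm, QBB, interval Hessian matrix, edge-concave function, permanent, complexity.*

## 1. Introduction

Interval Hessian matrices are a standard source of rigorous lower bounds in global optimization. The αBB algorithm (Adjiman et al., 1998) uses them to convexify the objective function on a box. The QBB algorithm of Zhu and Kuno (2001) uses them to construct a convex quadratic function that agrees with the objective at the $n+1$ vertices of a simplex. Its Gerschgorin coefficients are

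$$a_i=\max\Big\{0,\ \tfrac12\Big(\overline H_{ii}+\sum_{j\ne i}|H|_{ij}\Big)\Big\},\tag{1}$$

where $\overline H_{ii}$ is an upper endpoint and $|H|_{ij}$ is the largest absolute value in an interval entry. The edge-concave underestimator of Hasan (2018), applied to black-box problems by Bajaj and Hasan (2020), also works from vertex values. It needs no off-diagonal sum, but it uses all $2^n$ vertices of a box. Two questions follow. Is the off-diagonal sum in Eq. 1 a weakness of Gerschgorin's theorem, or is it forced by the simplex? If it is forced, how many vertices must a cell have before the sum can be reduced?

Earlier work addresses neighbouring questions. Hladík (2015) studied the best scaling vector within the Gerschgorin method. Waldron (1998) found sharp interpolation errors on one simplex under a bound on the spectral norm of the Hessian. Burlacu, Hager and Hildebrand (2026) studied optimal triangulations for the product of two variables. The closest complexity result is that of Krieg (2019): when all partial derivatives up to order two are bounded by one, uniform recovery and global optimization on the cube need $(\Theta(\sqrt{n/\varepsilon}))^n$ function values for small $\varepsilon$. His algorithms may combine all values at once, so his lower bound does not distinguish between types of cells. We know of no earlier lower bound that does.

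In this paper both questions are answered for interval matrices $[-R,R]$ with positive diagonal, the second under the assumption that $R$ is completely positive. This assumption holds for the termwise Hessian bounds of every sum of ridge functions.

Theorem 2.5.1 shows that the number of vertices needed by simplices is governed by the permanent of $R$. When $R_{ij}\le\sqrt{R_{ii}R_{jj}}$ for all $i,j$, no simplicial bounding rule improves on a suitably scaled QBB underestimator by more than a constant factor per variable. Otherwise a logarithmic factor per variable is left open.

Theorem 2.5.2 shows, for completely positive $R$, that cells with $N$ vertices divide the off-diagonal entries by a factor of order $\min\{n,\,1+\log_2(N/(n+1))\}$, and by no more. The optimal cells are overlapping Minkowski sums of simplices. For the all-ones matrix, the bound for simplices exceeds Krieg's order by $(\Theta(\sqrt n))^n$.

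The proofs use several classical tools, which are credited where they appear.

## 2. The number of vertices required by an interval Hessian matrix

Let $n\ge2$, and let $R$ be a symmetric nonnegative $n\times n$ matrix with positive diagonal. We consider

$$(P)\qquad \min_{x\in B}f(x),\qquad B=[0,1]^n,$$

where $f$ is known to belong to

$$\mathcal F(R)=\{f\in C^2(\mathbb R^n):\ |\partial_i\partial_jf(x)|\le R_{ij}\ \text{for all }x,i,j\}.$$

For a vector $z$, let $|z|$ be the vector of absolute values, and put $q_R(z)=|z|^TR|z|$. For real $m\ge1$, let $R_m$ be the matrix $R$ with its off-diagonal entries divided by $m$. The results are expressed through

$$\Phi_m=\Big(\frac n\varepsilon\Big)^{n/2}\sqrt{\operatorname{per}R_m},\qquad \Lambda=\max_{i,j}\frac{R_{ij}}{\sqrt{R_{ii}R_{jj}}},\qquad L=1+\ln\Lambda .$$

Note that $\Lambda\ge1$, with equality when $R$ is positive semidefinite.

The matrix $R$ is *completely positive* if $R=\sum_kr^k(r^k)^T$ for finitely many nonzero vectors $r^k\ge0$. For example, if $f(x)=\sum_k\psi_k(c^k\cdot x)$ and $|\psi_k''|\le\gamma_k$, then $f\in\mathcal F(R)$ with $r^k=\sqrt{\gamma_k}\,|c^k|$.

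### 2.1 Cells and their gaps

**Definition 2.1.1.** *A cell is an $n$-dimensional convex polytope $Q$, with vertex set $V(Q)$. Its gap is*

$$\Gamma_R(Q)=\sup_{f\in\mathcal F(R)}\Big(\min_{V(Q)}f-\min_Qf\Big).$$

*For $N\ge n+1$ and $\varepsilon>0$, consider the finite families of cells whose union is $B$, in which each cell has at most $N$ vertices and gap at most $\varepsilon$. The least number of distinct vertices in such a family is denoted by $M_N(\varepsilon)$.*

The best vertex of such a family solves Problem (P) to within $\varepsilon$. The converse relation to algorithms is proved in Section 2.6.

The gap is nondecreasing in the entries of $R$, and $\Gamma_{tR}=t\Gamma_R$ for $t>0$. It is unchanged by translations and coordinate reflections. A substitution $x=Dz$, with $D$ positive diagonal, replaces $R$ by $DRD$.

The following Proposition relates the gap to the edges. Part (b) is the edge-concavity argument of Tardella (2004), which Hasan (2018) used for boxes.

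**Proposition 2.1.1.** *Let $Q$ be a cell.*

*(a) If $\Gamma_R(Q)\le\varepsilon$, then $q_R(u)\le8\varepsilon$ for every edge vector $u$ of $Q$.*

*(b) If $Q$ lies in a Euclidean ball of radius $\rho$, and $q_R(u)\le2a\|u\|_2^2$ for every edge vector $u$, then $\Gamma_R(Q)\le a\rho^2$.*

**Proof.** (a) Let $x$ be the midpoint of the edge, and put $H_{ij}=R_{ij}\operatorname{sgn}(u_i)\operatorname{sgn}(u_j)$. Choose an affine function $\ell$ that vanishes on the edge and is positive at all other vertices. The function

$$g(z)=\tfrac12(z-x)^TH(z-x)+t\,\ell(z)$$

belongs to $\mathcal F(R)$ and vanishes at $x$. For large $t$, its least vertex value is $q_R(u)/8$.

(b) Let $c$ be the centre of the ball. For $f\in\mathcal F(R)$, the function $\phi(z)=f(z)-a\|z-c\|_2^2$ is concave on every line parallel to an edge.

Such a function attains its minimum over $Q$ at a vertex. To see this, take a minimizer in a face of least possible dimension. If the dimension is positive, move in both directions parallel to an edge of that face until its boundary is reached. By concavity, one of the two endpoints is a minimizer in a smaller face, a contradiction.

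The same holds for $\phi-\ell$ with $\ell$ affine. Hence every affine function below $\phi$ on $V(Q)$ is below $\phi$ on $Q$. Let $\check\phi$ be the supremum of these affine functions. Then

$$F(z)=a\|z-c\|_2^2+\check\phi(z)\tag{2}$$

satisfies $f\ge F\ge\min_{V(Q)}\phi\ge\min_{V(Q)}f-a\rho^2$ on $Q$. ∎

The function $F$ is convex and is computed from the vertex values. On a simplex, $\check\phi$ is affine and $F$ is a QBB underestimator.

### 2.2 Scaling of the interval Hessian matrix

We use the theorem of Egorychev (1981) and Falikman (1981) that an $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$. The next statement is well known; see Marshall and Olkin (1968) and Linial, Samorodnitsky and Wigderson (2000).

**Proposition 2.2.1.** *There is a positive matrix $D=\operatorname{diag}(d_i)$ such that $P=DRD$ is doubly stochastic, and*

$$\sqrt{\operatorname{per}R}\ \le\ \prod_id_i^{-1}\ \le\ e^{n/2}\sqrt{\operatorname{per}R}.$$

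**Proof.** The function $\sum_{i,j}R_{ij}e^{t_i+t_j}-2\sum_it_i$ is coercive, because the diagonal of $R$ is positive. At a minimizer, $d_i=e^{t_i}$ gives row sums equal to one. The inequalities follow from $e^{-n}\le\operatorname{per}P\le1$ and $\operatorname{per}P=\operatorname{per}R\cdot\prod_id_i^2$. ∎

The permanent also controls the volume of the level sets of $q_R$, although these sets need not be convex.

**Theorem 2.2.1.** *For every $\tau>0$,*

$$\operatorname{vol}\{z:q_R(z)\le\tau\}\le\frac{(1900L)^n(\tau/n)^{n/2}}{\sqrt{\operatorname{per}R}}.$$

*If $R$ is positive semidefinite, then $1900L$ can be replaced by $2e$.*

**Proof.** By Proposition 2.2.1 and homogeneity, it suffices to bound the volume of $K=\{z:q_P(z)\le n\}$ by $(1900L)^n$ or $(2e)^n$, respectively. Scaling does not change $\Lambda$.

If $P$ is positive semidefinite, then

$$\|z\|_1^2=(\mathbf 1^TP|z|)^2\le(\mathbf 1^TP\mathbf 1)\,q_P(z)=n\,q_P(z).$$

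Thus $\operatorname{vol}K\le(2n)^n/n!\le(2e)^n$.

In general, $\operatorname{vol}K\le(2e)^nZ$, where $Z=\int_{y>0}e^{-y^TPy}\,dy$. Substitute $y_i=e^{t_i}$ and write $s_{ij}=t_i+t_j$. Since $P$ is doubly stochastic,

$$Z=\int_{\mathbb R^n}e^{-E(t)}dt,\qquad E(t)=\sum_{i,j}P_{ij}\big(e^{s_{ij}}-s_{ij}/2\big).$$

The inequality $e^s-s/2\ge\frac12\max\{|s|,e^s\}$ gives

$$\sum_{i,j}P_{ij}|s_{ij}|\le2E,\qquad\sum_iP_{ii}e^{2t_i}\le2E.\tag{3}$$

Suppose that $P_{ij}>0$. Then $P_{ij}\le\Lambda\sqrt{P_{ii}}$. Applying $s\le e^{2s}$ to $s=t_i-\frac12\ln(1/P_{ii})$, we find

$$\max\{t_i,0\}\le\tfrac12\ln(1/P_{ii})+P_{ii}e^{2t_i}\le\ln(\Lambda/P_{ij})+P_{ii}e^{2t_i}.$$

The same estimate holds for $j$. Since $|t_i|\le|s_{ij}|+\max\{t_i,0\}+\max\{t_j,0\}$,

$$|t_i|\le|s_{ij}|+2\ln(\Lambda/P_{ij})+P_{ii}e^{2t_i}+P_{jj}e^{2t_j}.$$

Multiply by $P_{ij}^2/L$ and sum over $i,j$. Put $\sigma_i=\sum_jP_{ij}^2>0$. Using Eq. 3, $P_{ij}^2/L\le P_{ij}$ and $P_{ij}\ln(\Lambda/P_{ij})\le L$, we obtain $L^{-1}\sum_i\sigma_i|t_i|\le6E+2n$. One more use of Eq. 3 gives

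$$\sum_i\sigma_i|t_i|+\sum_{i,j}P_{ij}|s_{ij}|\le L(8E+2n).\tag{4}$$

Fix a linear order $\preceq$ on the indices, and define

$$\ell_i(t)=\sigma_it_i+\sum_{j\preceq i}P_{ij}(t_i+t_j),\qquad w_i=\sigma_i+\sum_{j\preceq i}P_{ij}.$$

The linear map $t\mapsto(\ell_i(t))_i$ is triangular, with diagonal entries at least $w_i$. Moreover, $\sum_i|\ell_i(t)|$ is at most the left side of Eq. 4. Therefore

$$Z\le e^{n/4}\int\exp\Big(-\frac1{8L}\sum_i|\ell_i(t)|\Big)dt\le e^{n/4}(16L)^n\prod_iw_i^{-1}.$$

It remains to choose the order. Sort the indices by independent uniform labels in $(0,1)$. Given that $i$ has label $\theta$, the sum $\sum_{j\preceq i}P_{ij}$ has mean at least $\theta$ and variance at most $\theta\sigma_i$. By Chebyshev's inequality, it is below $\theta/2$ with probability at most $4\sigma_i/\theta$. Since always $w_i\ge\sigma_i$,

$$\mathbb E[w_i^{-1}\mid\theta]\le2/\theta+4/\theta=6/\theta.$$

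Jensen's inequality gives $\mathbb E\ln w_i^{-1}\le\int_0^1\ln(6/\theta)\,d\theta=\ln(6e)$. So some order has $\prod_iw_i^{-1}\le(6e)^n$, and $\operatorname{vol}K\le(192e^{9/4}L)^n\le(1900L)^n$. ∎

### 2.3 Construction of cells with a small gap

Let $m\le n$ be a positive integer. Apply Proposition 2.2.1 to $R_m$, and use the resulting $D$ to define $W=DRD$. Then

$$W_{ii}+\frac1m\sum_{j\ne i}W_{ij}=1\quad\text{for all }i.\tag{5}$$

For $h>0$, divide the $i$th side of $B$ into $k_i=\lceil1/(hd_i)\rceil$ equal intervals. As $h\to0$, the number of grid points is

$$\prod_i(k_i+1)\le(1+o(1))\,h^{-n}e^{n/2}\sqrt{\operatorname{per}R_m}.\tag{6}$$

Cells will be described in the grid coordinates $z_i=k_ix_i$. Since $R_{ij}/(k_ik_j)\le h^2W_{ij}$, a cell $Q$ in these coordinates has gap at most $h^2\Gamma_W(Q)$ in the original problem.

We also use the partition argument of Lovász (1966). Given symmetric nonnegative weights $\omega_{ij}$, divide the indices into $m$ parts, possibly empty, so that the total weight of the pairs within parts is least. Moving one index cannot reduce this total. Hence, for every part $I$ and every $i\in I$,

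$$\sum_{j\in I\setminus\{i\}}\omega_{ij}\le\frac1m\sum_{j\ne i}\omega_{ij}.\tag{7}$$

#### 2.3.1 Products of simplices

**Proposition 2.3.1.** *For all sufficiently small $\varepsilon$, the cube $B$ has a partition into cells with gap at most $\varepsilon$ and at most $(1+n/m)^m$ vertices each, with at most $\Phi_m$ vertices in total. For $m=1$ the cells are simplices.*

**Proof.** Take $\omega_{ij}=W_{ij}$. By Eqs. 5 and 7, the submatrix of $W$ on each part has row sums at most one. Thus $q_W(u)\le\|u\|_2^2$ whenever $u$ is supported on one part.

Subdivide each unit grid cube according to the order of the local coordinates within each part. The cells are products of the simplices of Kuhn (1960). Each has $\prod_I(|I|+1)\le(1+n/m)^m$ vertices, and each edge is supported on one part. Proposition 2.1.1(b), with $a=1/2$ and $\rho^2=n/4$, gives $\Gamma_W\le n/8$. Take $h=\sqrt{8\varepsilon/n}$ in Eq. 6, and note that $e<8$. ∎

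#### 2.3.2 Minkowski sums of simplices

For fixed $m$, the products above may have about $(n/m)^m$ vertices. The next construction needs only a constant multiple of $n$.

**Theorem 2.3.1.** *Let $R$ be positive semidefinite, and let $m=2^J\le n$ with an integer $J\ge0$. For all sufficiently small $\varepsilon$, the cube $B$ is a finite union of cells with gap at most $\varepsilon$ and at most $(n+1)4^{m-1}$ vertices each, with at most $10^n\Phi_m$ vertices in total.*

**Proof.** Take $\omega_{ij}=W_{ij}+m/n$. Equations 5 and 7 give

$$\sum_{j\in I}W_{ij}+(|I|-1)\frac mn\le2\qquad(i\in I).$$

Thus every part has at most $3n/m$ elements, and $q_W(u)\le2\|u\|_2^2$ when $u$ is supported on one part. Since $W$ is positive semidefinite, it follows that

$$q_W(u)\le4\|u\|_2^2\quad\text{when $u$ is supported on at most two parts}.\tag{8}$$

We first construct a cell with integer vertices that contains a given $y\in[0,1]^n$. Expand the coordinates in binary:

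$$y=\sum_{j=1}^J2^{-j}b^j+\frac1m\,w,\qquad b^j\in\{0,1\}^n,\quad w\in[0,1]^n.$$

For a vector $b$ and a part $I$, let $b_I$ agree with $b$ on $I$ and vanish elsewhere. At level $j$, arrange the $m$ parts into $m/2^j$ groups of $2^j$ parts. For each group $\mathcal G$, put

$$T_{j,\mathcal G}=\operatorname{conv}\{b^j_I:I\in\mathcal G\}.$$

Averaging the listed points in each group shows that $2^{-j}b^j\in\sum_{\mathcal G}T_{j,\mathcal G}$.

Next, order each part by decreasing $w_i$. Let $T_0$ be the convex hull of the origin and the indicator vectors of all nonempty initial segments of all parts. This is an $n$-dimensional simplex. It contains every $w_I$, and hence their average $w/m$. Therefore $y$ lies in the cell

$$Q=T_0+\sum_{j=1}^J\sum_{\mathcal G}T_{j,\mathcal G}\ \subset\ [0,J+1]^n.$$

Every vertex of $Q$ is a sum of vertices of the summands. So the vertices are integer points, and their number is at most

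$$(n+1)\prod_{j=1}^J2^{jm/2^j}=(n+1)\,2^{2m-J-2}\le(n+1)4^{m-1}.$$

Every face of a Minkowski sum is a sum of faces, so each edge of $Q$ is parallel to an edge of a summand. Each vertex of a summand is supported on one part. Hence Eq. 8 applies to all edges of $Q$.

Each point of a summand has squared norm at most $3n/m$, and the summands at one level have disjoint supports. For $z\in Q$ this gives

$$\|z\|_2\le\sqrt{3n}\Big(2^{-J/2}+\sum_{j=1}^J2^{-j/2}\Big)\le(1+\sqrt2)\sqrt{3n}\le\sqrt{18n}.$$

Proposition 2.1.1(b) with $a=2$ yields $\Gamma_W(Q)\le36n$.

Now take $h=\frac16\sqrt{\varepsilon/n}$, with $\varepsilon$ so small that every $k_i\ge2J+2$. Let $x\in B$. The reflections $x_i\mapsto1-x_i$ preserve the grid, so we may assume that every $x_i\le1/2$. Write the grid coordinates of $x$ as $z^0+y$, where $z^0$ is their integer part. The cell $z^0+Q$ corresponds to a cell inside $B$ that contains $x$ and has gap at most $36nh^2=\varepsilon$.

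All vertices are grid points, so only finitely many cells arise. Equation 6 and $6\sqrt e<10$ complete the proof. ∎

### 2.4 The distance from a point to the vertices of its cell

For the lower bounds we show that every point of a cell with a small gap is close to a vertex.

#### 2.4.1 Simplices

**Proposition 2.4.1.** *If $S$ is a simplex with $\Gamma_R(S)\le\varepsilon$, then $q_R(x-v)\le12\varepsilon$ for all $x\in S$ and $v\in V(S)$.*

**Proof.** For all vectors $u,w$ and indices $i,j$,

$$|u_iw_j|+|u_jw_i|\le|u_iu_j|+|w_iw_j|+|(u_i-w_i)(u_j-w_j)|.\tag{9}$$

To verify this, call the five products $\alpha,\beta,a,b,c$, in the order shown. Then $\alpha+\beta=a+b-c$ and $\alpha\beta=ab$. If $ab\ge0$, the left side equals $|a+b-c|$. If $ab<0$, its square is

$$(a+b-c)^2-4ab=(a-b)^2-2c(a+b)+c^2\le(|a|+|b|+|c|)^2.$$

Let $u$ and $w$ lead from $v$ to vertices of $S$. Each of $u$, $w$ and $u-w$ is zero or an edge vector. Multiplying Eq. 9 by $R_{ij}$, summing, and using Proposition 2.1.1(a), we obtain $2|u|^TR|w|\le24\varepsilon$.

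Finally, $x-v=\sum_l\lambda_lu^l$ is a convex combination of such vectors. Hence

$$q_R(x-v)\le\sum_{l,l'}\lambda_l\lambda_{l'}|u^l|^TR|u^{l'}|\le12\varepsilon.\qquad∎$$

#### 2.4.2 General cells

A general cell can be much longer than its edges, and we use nonquadratic test functions. They rest on the familiar device of replacing a maximum by an $\ell_p$ norm with logarithmic $p$ (Nemirovski and Yudin, 1983).

Let $r\ge0$ and $x\in\mathbb R^n$. Let $p\ge2$, and let $U\subset\mathbb R^n$ have at most $2^p$ points. For $\delta\ge0$, define

$$Y_{r,u}(z)=\sum_ir_i\operatorname{sgn}(u_i-x_i)(z_i-x_i),\qquad G_{r,\delta}(z)=\Big(\delta^p+\sum_{u\in U}|Y_{r,u}(z)|^p\Big)^{2/p}.\tag{10}$$

Then $G_{r,\delta}(x)=\delta^2$ and $Y_{r,u}(u)=r\cdot|u-x|$.

**Proposition 2.4.2.** *For $\delta>0$, the function $G=G_{r,\delta}$ is of class $C^2$ and satisfies*

$$|\partial_iG|\le4r_i\sqrt G,\qquad|\partial_i\partial_jG|\le8(p-1)r_ir_j.$$

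**Proof.** The function $\psi(y)=\|y\|_p^2$ is convex, and it is of class $C^2$ away from the origin. There $|\psi'(y)w|\le2\|y\|_p\|w\|_p$, and

$$0\le\psi''(y)[w,w]\le2(p-1)\|y\|_p^{2-p}\sum_l|y_l|^{p-2}w_l^2\le2(p-1)\|w\|_p^2.$$

The middle inequality drops a nonpositive term of the second derivative. The last is Hölder's inequality. The Cauchy–Schwarz inequality now gives $|\psi''(y)[w,w']|\le2(p-1)\|w\|_p\|w'\|_p$.

The function $G$ is $\psi$ composed with an affine map that avoids the origin. The $i$th partial derivative of this map has $\ell_p$ norm at most $|U|^{1/p}r_i\le2r_i$. Both bounds follow. ∎

Taking $U=V(Q)$ would lead to a factor $\log N$. The sharp factor is smaller because every vertex has at least $n$ close neighbours.

**Theorem 2.4.1.** *Let $R$ be completely positive, and let $Q$ be a cell with at most $N$ vertices and $\Gamma_R(Q)\le\varepsilon$. Put*

$$m=\min\Big\{n,\ 1+\log_2\frac N{n+1}\Big\}.\tag{11}$$

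*Then for every $x\in Q$ there is a vertex $v$ with $q_{R_m}(v-x)\le288\varepsilon$.*

**Proof.** Write $R=\sum_kr^k(r^k)^T$. The function

$$\|z\|_R=\sqrt{q_R(z)}=\Big(\sum_k(r^k\cdot|z|)^2\Big)^{1/2}$$

is a norm. With $\Delta(z)=\sum_iR_{ii}z_i^2$, we have

$$q_{R_m}(z)\le\Delta(z)+\|z\|_R^2/m.\tag{12}$$

Suppose first that $m=n$. The function $\frac12\Delta(z-x)$ belongs to $\mathcal F(R)$, so some vertex satisfies $\Delta(v-x)\le2\varepsilon$. Also $\|z\|_R^2\le n\Delta(z)$, because $R_{ij}\le\sqrt{R_{ii}R_{jj}}$. Equation 12 gives $q_{R_m}(v-x)\le4\varepsilon$.

Now suppose that $m<n$, and put $\rho=\sqrt{8\varepsilon}$. Choose a maximal set $U$ of vertices whose pairwise distances in $\|\cdot\|_R$ exceed $2\rho$. Every vertex is within $2\rho$ of $U$.

Every vertex of an $n$-dimensional polytope has at least $n$ neighbours. By Proposition 2.1.1(a), these are within distance $\rho$ of it. The balls of radius $\rho$ around the points of $U$ are disjoint, and each contains at least $n+1$ vertices. Hence

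$$|U|\le N/(n+1)=2^{m-1}.$$

Use this $U$ and $p=m+1$ in Eq. 10, and put $G_\delta=\sum_kG_{r^k,\delta}$. For $\delta>0$, Proposition 2.4.2 gives $|\partial_i\partial_jG_\delta|\le8mR_{ij}$. Consequently

$$g(z)=\frac{G_\delta(z)}{16m}+\frac14\Delta(z-x)$$

belongs to $\mathcal F(R)$, and so $\min_{V(Q)}g\le g(x)+\varepsilon$. Letting $\delta\to0$, we find a vertex $v$ with

$$\frac{G_0(v)}{16m}+\frac14\Delta(v-x)\le\varepsilon.\tag{13}$$

Choose $u\in U$ with $\|v-u\|_R\le2\rho$. For each $k$, the number $Y_{r^k,u}(v)$ differs from $r^k\cdot|u-x|$ by at most $r^k\cdot|v-u|$. By the triangle inequality,

$$\sqrt{G_0(v)}\ge\Big(\sum_kY_{r^k,u}(v)^2\Big)^{1/2}\ge\|u-x\|_R-\|v-u\|_R\ge\|v-x\|_R-4\rho.$$

Thus $\|v-x\|_R^2\le2G_0(v)+256\varepsilon$. Equations 12 and 13 yield

$$q_{R_m}(v-x)\le\Delta(v-x)+\frac{2G_0(v)}m+256\varepsilon\le288\varepsilon.\qquad∎$$

### 2.5 The optimal number of vertices

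In both Theorems below, the lower bound holds for every $\varepsilon>0$. The upper bound holds for all $\varepsilon$ below a positive threshold that depends on $R$.

**Theorem 2.5.1.** *For every symmetric nonnegative $R$ with positive diagonal,*

$$(7000L)^{-n}\,\Phi_1\le M_{n+1}(\varepsilon)\le\Phi_1 .$$

*If $R$ is positive semidefinite, then $7000L$ can be replaced by $19$. The upper bound is attained by a simplicial partition with diagonally scaled QBB underestimators.*

**Proof.** The upper bound is Proposition 2.3.1 with $m=1$, together with Eq. 2.

By Proposition 2.4.1, the sets $\{x:q_R(x-v)\le12\varepsilon\}$, one for each vertex $v$, cover $B$. By Theorem 2.2.1, each has volume at most $(1900\sqrt{12}\,L)^n/\Phi_1$. In the semidefinite case, each has volume at most $(2e\sqrt{12})^n/\Phi_1$. The lower bounds follow from $\operatorname{vol}B=1$. ∎

**Theorem 2.5.2.** *Let $R$ be completely positive with positive diagonal, let $N\ge n+1$, and let $m$ be given by Eq. 11. Then*

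$$100^{-n}\,\Phi_m\le M_N(\varepsilon)\le20^n\,\Phi_m .$$

**Proof.** By Theorem 2.4.1, the sets $\{x:q_{R_m}(x-v)\le288\varepsilon\}$, one for each vertex $v$, cover $B$. The matrix $R_m$ is a convex combination of $R$ and its diagonal part, so it is positive semidefinite. By Theorem 2.2.1, each set has volume at most

$$(2e\sqrt{288})^n/\Phi_m\le93^n/\Phi_m.\tag{14}$$

This proves the lower bound.

Let $m'$ be the largest power of two not exceeding $(m+1)/2$. Then $m/4\le m'\le n$ and

$$(n+1)4^{m'-1}\le(n+1)2^{m-1}\le N.$$

Since $R_{m'}\le4R_m$ entrywise, $\Phi_{m'}\le2^n\Phi_m$. Theorem 2.3.1 applied with $m'$ gives the upper bound. ∎

**Remarks.**

(I). The lower bounds use only the volume of $B$. For any other full-dimensional polytope $X$, such as the initial simplex of QBB, they hold after multiplication by $\operatorname{vol}X$.

(II). The cells in Theorem 2.3.1 may overlap. If a partition is required, apply Proposition 2.3.1 with the integer $\min\{n,\lfloor\log_2N/\log_2(n+1)\rfloor\}$, which is at least $m/(2\log_2(n+1))$. This gives at most $(2\log_2(n+1))^{n/2}\Phi_m$ vertices.

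### 2.6 Lower bounds for branch-and-bound algorithms

A *vertex rule* receives a cell $Q$, values $y$ at its vertices, and an interval matrix. It returns a number $\beta$ that bounds from below, on $Q$, every $C^2$ function with these vertex values whose Hessian lies in that interval matrix. If $Q$ is not a simplex, we also require $\beta$ to be nondecreasing in $y$. The QBB bound and the minimum of Eq. 2 are examples.

A *vertex algorithm* minimizes $f$ over a full-dimensional polytope $X$. It stops with finitely many cells whose union is $X$, each with at most $N$ vertices and with a vertex rule bound $\beta\ge\min_Xf-\varepsilon$. The cells may be chosen adaptively in any way.

**Theorem 2.6.1.**

*(a) For $f=0$ and the interval matrix $[-R,R]$, every final cell of a vertex algorithm has gap at most $\varepsilon$. Under their respective assumptions, the lower bounds of Section 2.5, multiplied by $\operatorname{vol}X$, therefore apply to the number of function evaluations.*

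*(b) Let $R=\sum_kr^k(r^k)^T$ be completely positive with positive diagonal, and let*

$$f_\eta(x)=\eta^2\sum_k\sin(r^k\cdot x/\eta).$$

*Suppose that the interval Hessian is recomputed by natural interval extension on the bounding box of each cell. For sufficiently small $\eta>0$, independent of the algorithm, every vertex algorithm evaluates $f_\eta$ at no fewer than $100^{-n}\Phi_m\operatorname{vol}X$ points, with $m$ given by Eq. 11.*

**Proof.** Suppose that a rule receives $[-R,R]$, and that $g\in\mathcal F(R)$ satisfies $g\ge y$ on $V(Q)$. Then $\beta\le\min_Qg$. On a simplex, this follows by subtracting from $g$ the affine interpolant of $g-y$, which is nonnegative on $Q$. On other cells it follows from monotonicity. Any member of $\mathcal F(R)$ can be shifted by a constant so that its least vertex value is $\max y$. Hence

$$\beta\le\max y-\Gamma_R(Q).\tag{15}$$

This proves (a).

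For (b), we have $|f_\eta|\le\delta$ with $\delta=O(\eta^2)$. The Hessian is $-\sum_kr^k(r^k)^T\sin(r^k\cdot x/\eta)$. Put $s=2\pi\eta/\min_k\|r^k\|_1$. If every side of the bounding box of a cell has length at least $s$, then every sine has range $[-1,1]$ on that box, and the interval Hessian is $[-R,R]$. By Eq. 15, such a final cell has gap at most $\varepsilon+2\delta$.

Every other cell lies in a slab $|x_i-v_i|\le s$ around one of its vertices $v$. If the final cells have $M$ vertices in total, Theorem 2.4.1 and Eq. 14 give

$$\operatorname{vol}X\le M\Big(\frac{93^n(1+2\delta/\varepsilon)^{n/2}}{\Phi_m}+C_Xs\Big),$$

where $C_X$ depends only on $X$. For small $\eta$, the expression in parentheses is at most $100^n/\Phi_m$. ∎

For matrices of rank one, a similar bound holds without monotonicity and without cells. It also allows derivatives of every order at the sample points. The only restriction is that each local bound uses at most $N$ points. The hypothesis below is what such a method must establish in order to stop on $f=0$.

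**Theorem 2.6.2.** *Let $R=rr^T$ with $r>0$, let $N\ge2$, and let $A\subset\mathbb R^n$ be finite. Suppose that each $x\in B$ has a nonempty set $U_x\subset A$ of at most $N$ points such that $g(x)\ge-\varepsilon$ for every $g\in\mathcal F(R)$ that vanishes near $U_x$. Then*

$$|A|\ge\bigg(\frac n{28\sqrt{\varepsilon\log_2(2N)}}\bigg)^n\prod_ir_i.$$

**Proof.** Put $p=\log_2(2N)$ and $\rho=5\sqrt{p\varepsilon}$. Suppose that some $x\in B$ has $r\cdot|u-x|>\rho$ for all $u\in U_x$. Use $U=U_x$ in Eq. 10, and set

$$t(z)=\frac{G_{r,\delta}(z)}{\rho^2},\qquad g(z)=-\frac{\rho^2}{24p}\max\{0,1-t(z)\}^3.$$

The function $g$ is of class $C^2$ and vanishes near $U_x$. Where $t\le1$, Proposition 2.4.2 gives

$$|\partial_i\partial_jg|\le\frac{96t(1-t)+24(p-1)}{24p}\,r_ir_j\le r_ir_j.$$

Thus $g\in\mathcal F(R)$. But $g(x)\to-25\varepsilon/24$ as $\delta\to0$, a contradiction.

Hence the sets $\{x:r\cdot|x-u|\le\rho\}$, $u\in A$, cover $B$. Each has volume $(2\rho)^n/(n!\prod_ir_i)$. The bound follows from $n!\ge(n/e)^n$ and $10e<28$. ∎

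## 3. Studies of particular interval Hessian matrices

**The all-ones matrix.** Let $R=\mathbf 1\mathbf 1^T$, so that all second partial derivatives are bounded by one. Every row sum of $R_m$ equals $1+(n-1)/m$. Proposition 2.2.1 and Theorem 2.5.2 give, for small $\varepsilon$ and $n+1\le N\le2^n$,

$$M_N(\varepsilon)=\Bigg(\Theta\bigg(\frac n{\sqrt{\varepsilon\,\big(1+\log_2\frac N{n+1}\big)}}\bigg)\Bigg)^n,$$

with absolute constants. Simplices need $(\Theta(n/\sqrt\varepsilon))^n$ vertices. Krieg's order $(\Theta(\sqrt{n/\varepsilon}))^n$ is reached exactly when $N=2^{\Omega(n)}$. For $n^2\le N\le2^n$, Theorem 2.6.2 shows that nonmonotone rules and derivative information save at most a constant factor per variable.

For this matrix the two extreme cases can be compared with better constants. A grid of cubes needs $(1+o(1))(n/(8\varepsilon))^{n/2}$ vertices, by Proposition 2.1.1(b). A simplex with gap at most $\varepsilon$ has $\ell_1$ diameter at most $\sqrt{8\varepsilon}$, by Proposition 2.1.1(a). So $M_{n+1}(\varepsilon)\ge n!/(2\sqrt{8\varepsilon})^n$. As $\varepsilon\to0$, the ratio of the two counts is at least $(1-o(1))\,n!/(2\sqrt n)^n$. Table 1 lists values of this expression.

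**Table 1.** Lower bound on the limiting ratio of vertex counts, simplices to boxes, for the all-ones matrix (rounded down).

| $n$ | 25 | 30 | 50 | 100 |
|---|---|---|---|---|
| $n!/(2\sqrt n)^n$ | 1.5 | 17 | $9\times10^6$ | $7\times10^{27}$ |

**The effect of scaling.** Let $s_i$ be the row sums of $R$, so that Eq. 1 gives $a_i=s_i/2$. For $f=0$, the QBB underestimator at $x=\sum_l\lambda_lv^l$ equals $-\sum_l\lambda_l\sum_ia_i(v^l_i-x_i)^2$. If this is at least $-\varepsilon$, then $x$ lies in the ellipsoid $\sum_is_i(x_i-v_i)^2\le2\varepsilon$ around some vertex $v$. By volume, the unscaled coefficients need at least

$$\Big(\frac n{4\pi e\varepsilon}\Big)^{n/2}\prod_i\sqrt{s_i}$$

vertices. Scaling replaces the product of the row sums by the permanent. For $R=rr^T$ with $r=(t,1,\dots,1)$, these quantities are $t(t+n-1)^n$ and $n!\,t^2$, and their ratio is unbounded as $t\to\infty$.

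**A matrix that is not completely positive.** The assumption on $R$ in Theorem 2.5.2 cannot simply be dropped. Let $n=2k$ and divide the indices into two halves. Put $R_{ii}=1$, put $R_{ij}=1$ between the halves, and put $R_{ij}=0$ otherwise.

Products of two Kuhn simplices have $N=(k+1)^2$ vertices, and their edges satisfy $q_R(u)=\|u\|_2^2$. Hence $M_N(\varepsilon)\le(1+o(1))(n/(8\varepsilon))^{n/2}$. However, $m=O(\log n)$ and $\operatorname{per}R_m\ge e^{-n}(1+k/m)^n$. The lower bound of Theorem 2.5.2 therefore fails for this matrix when $n$ is large.

## 4. Conclusion

For minimization over a cube with an interval Hessian matrix $[-R,R]$ having positive diagonal, scaling improves the vertex count of the QBB bound from a product of row sums to a permanent. No other simplicial vertex rule saves more than a further factor $O(L)$ per variable. For completely positive $R$, cells with $N$ vertices divide the off-diagonal entries by a factor of order $\min\{n,\,1+\log_2(N/(n+1))\}$, and this is optimal for monotone vertex rules up to a constant factor per variable.

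Three questions remain open: whether the factor $L$ is needed in Theorem 2.5.1, whether partitions can match the overlapping cells of Theorem 2.3.1, and whether the lower bound of Theorem 2.5.2 extends to all nonnegative positive semidefinite matrices.
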